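# Monotone Normal Subdifferentials of Set-Valued Maps without Attainment of the Marginal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed $K$-monotonicity of the normal subdifferential of a set-valued map is known to yield relaxed preinvexity when every positive functional attains its infimum on every value of the map. We ask what remains when these infima are only finite. We consider closed-valued, locally epi-Lipschitz maps from an open invex subset of an Asplund space into a Banach space $Y$, under Conditions A and C. If $K$ has a bounded base, then monotonicity forces relaxed preinvexity of the marginal functions of all such maps, with the same constant, exactly when $Y$ has the Radon–Nikodým property. Suppose in addition that the values are convex and that the dual ball of $Y$ is weak* sequentially compact. Then the implication holds whenever $Y$ has the point of continuity property, and it holds in a Banach lattice exactly when the lattice contains no copy of $c_0$. For bounded convex values, it holds for all pointed cones exactly when $Y$ is reflexive.

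2010 *Mathematics Subject Classification*. Primary 49J53; Secondary 26B25, 46B22, 46B42

*Keywords*. Normal subdifferential, relaxed monotonicity, preinvex set-valued map, variational principle, Banach lattice

## 1. Introduction

A lower semicontinuous function on an Asplund space is convex if and only if its limiting subdifferential is monotone; see Correa, Jofré and Thibault [5] and Mordukhovich [13]. Jabarootian and Zafarani [9] studied versions of this criterion for invexity. Oveisiha and Zafarani [15] passed to set-valued maps $F:X\rightrightarrows Y$ by means of the normal subdifferential of Bao and Mordukhovich [1]. Afterwards, Oveisiha and Aghabagloo [14] introduced relaxed $K$-monotonicity with a constant $\alpha$. Their Theorems 3.5 and 3.6 lead from this property to relaxed $K$-invexity, with constant $\alpha/2$, and then to relaxed $K$-preinvexity.

These results rest on the hypothesis that each positive functional $y^*$ attains its infimum on each $F(x)$. This already excludes the unit ball of $L_1[0,1]$, with its natural order, as a value. One might expect the Bishop–Phelps theorem to remove the hypothesis. However, monotonicity compares subgradients at two points in the *same* direction $y^*$. One therefore needs a single functional that attains its infimum on two different values of $F$, at points where the subgradients detect a failure of convexity.

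In this paper we ask for which spaces $Y$ attainment can be replaced by finiteness of the infima. For closed-valued, locally epi-Lipschitz maps on Asplund spaces, under Conditions A and C, Theorem 4.5 gives three answers.

| Ordering cone | Values of $F$ | Monotonicity implies preinvexity of the marginal functions if and only if |
|---|---|---|
| all closed convex pointed cones | bounded, convex | $Y$ is reflexive |
| a given cone with bounded base | arbitrary | $Y$ has the Radon–Nikodým property |
| a given cone with bounded base | convex | $Y$ contains no copy of $c_0$ |

In the last row, $Y$ is a Banach lattice or a closed subspace of an order continuous one, and its dual ball is weak* sequentially compact. Under the same compactness condition, the implication in that row also holds in all spaces with the point of continuity property. The constant $\alpha$ is always preserved.

The closest earlier work on supporting two sets at once concerns antiproximinal sets; see the survey [4]. Edelstein and Thompson [7] constructed convex bodies in $c_0$ with no common support functional, and our examples in $c_0$ adapt their idea. Borwein, Jiménez-Sevilla and Moreno [3] excluded antiproximinal norms in spaces with the convex point of continuity property, and we follow them in using points of continuity. A common support functional of two fixed sets gives no information on the dependence on $x$. We need a principle that selects the two sets as well, together with a one-sided bound on their motion.

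Section 2 collects definitions and known results, and Section 3 proves the variational principle. Section 4 contains the results on monotonicity and the counterexamples. Conclusions are given in Section 5.

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Banach spaces. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere, and give products the sum norm. Let $K\subset Y$ be a closed convex pointed cone and
$$K^+=\{p\in Y^*: p(\kappa)\ge0\ \ \forall\kappa\in K\}.$$
We call $K$ *well-based* if $\operatorname{int}K^+\neq\emptyset$. For $K\ne\{0\}$ this means that $K$ has a bounded base. If $p+rB_{Y^*}\subset K^+$, then
$$p(\kappa)\ge r\|\kappa\|\qquad\text{for all }\kappa\in K. \tag{1}$$

Let $\eta:X\times X\to X$, and let $\Omega\subset X$ be open and *invex*, that is, $x_2+\lambda\eta(x_1,x_2)\in\Omega$ for $x_1,x_2\in\Omega$ and $\lambda\in[0,1]$. For $F:\Omega\rightrightarrows Y$ and $p\in K^+$, put
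$$\mathcal E_F(x)=F(x)+K,\qquad G(x)=\operatorname{cl}\mathcal E_F(x),$$
$$f_p(x)=\inf p(F(x)),\qquad M_p(x)=\{y\in F(x):p(y)=f_p(x)\}.$$
The map $F$ is *locally epi-Lipschitz* if each point has a neighborhood on which $\mathcal E_F(x)\subset\mathcal E_F(u)+L\|x-u\|B_Y$ for some $L$.

Throughout, $F$ is locally epi-Lipschitz, its values are nonempty and closed, and $f_p(x)>-\infty$ for all $x\in\Omega$ and $p\in K^+$. In particular, each $f_p$ is locally Lipschitz. The sets $M_p(x)$ may be empty.

**Definition 2.1.** [1, 13] For a subset $\Gamma$ of a Banach space, $z\in\Gamma$ and $\varepsilon\ge0$, let $\widehat N_\varepsilon(z;\Gamma)$ consist of the functionals $z^*$ such that
$$\limsup_{\Gamma\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon .$$
The cone $N(z;\Gamma)$ consists of the weak* limits of sequences $z_k^*\in\widehat N_{\varepsilon_k}(z_k;\Gamma)$ with $\Gamma\ni z_k\to z$ and $\varepsilon_k\to0$. The *normal subdifferential* of $F$ is
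$$\partial F(x,y)(p)=\{\xi\in X^*:(\xi,-p)\in N((x,y);\operatorname{gr}\mathcal E_F)\}.$$

**Condition A.** $F(x_1)\subset F(x_2+\eta(x_1,x_2))+K$ for all $x_1,x_2\in\Omega$.

**Condition C.** [12] For all $x,u\in X$ and $\lambda\in[0,1]$,
$$\eta(u,u+\lambda\eta(x,u))=-\lambda\eta(x,u),\qquad \eta(x,u+\lambda\eta(x,u))=(1-\lambda)\eta(x,u).$$

Both conditions hold for $\eta(x,u)=x-u$. By [14, Remark 2.10], Condition C gives, for $v=\eta(x_1,x_2)$,
$$\eta(x_2+tv,x_2+t'v)=(t-t')v\qquad(t,t'\in[0,1]). \tag{2}$$

**Definition 2.2.** Let $\alpha\in\mathbb R$.

(i) [14] $\partial F$ is *invariant relaxed $K$-monotone with constant $\alpha$* if
$$\langle\xi_1,\eta(x_2,x_1)\rangle+\langle\xi_2,\eta(x_1,x_2)\rangle\le-\alpha\big(\|\eta(x_2,x_1)\|^2+\|\eta(x_1,x_2)\|^2\big)$$
whenever $p\in K^+\cap S_{Y^*}$, $x_i\in\Omega$, $y_i\in M_p(x_i)$ and $\xi_i\in\partial F(x_i,y_i)(p)$.

(ii) $F$ is *scalarly relaxed $K$-preinvex with constant $\alpha$* if, for all $p\in K^+\cap S_{Y^*}$, $x_1,x_2\in\Omega$ and $\lambda\in[0,1]$,
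$$f_p(x_2+\lambda\eta(x_1,x_2))\le\lambda f_p(x_1)+(1-\lambda)f_p(x_2)-\alpha\lambda(1-\lambda)\|\eta(x_1,x_2)\|^2. \tag{3}$$

(iii) [14] $F$ is *relaxed $K$-preinvex with constant $\alpha$* if there is $e\in\operatorname{int}K$ such that, for all $x_1,x_2\in\Omega$ and $\lambda\in[0,1]$,
$$\lambda F(x_1)+(1-\lambda)F(x_2)-\alpha\lambda(1-\lambda)\|\eta(x_1,x_2)\|^2e\subset\mathcal E_F(x_2+\lambda\eta(x_1,x_2)).$$

**Remark 2.3.** Let $e+\rho B_Y\subset K$ with $\rho>0$. Then $\rho\le p(e)\le\|e\|$ for $p\in K^+\cap S_{Y^*}$. Hence (iii) implies (ii) with some constant of the same sign. If $\mathcal E_F$ has closed convex values, the separation theorem shows that (ii) implies (iii), with constant $\alpha/\|e\|$ if $\alpha\ge0$ and $\alpha/\rho$ if $\alpha<0$.

Besides Ekeland's variational principle, we use the following two results. The symbol $\widehat\partial$ denotes the Fréchet subdifferential.

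**Theorem 2.4.** [13, Theorem 3.49] *Let $X$ be Asplund, let $\psi$ be Lipschitz near a segment $[a,b]$ with $a\ne b$, and let $\delta>0$. Then there are $u$ within distance $\delta$ of $[a,b]$ and $\xi\in\widehat\partial\psi(u)$ such that $\langle\xi,b-a\rangle\ge\psi(b)-\psi(a)-\delta$.*

**Theorem 2.5.** (Stegall's principle; see [16, Section 5]) *Let $Y$ have the Radon–Nikodým property (RNP). Let $H$ be proper and lower semicontinuous on $Y$, with $H\ge r\|\cdot\|-C$ for some $r>0$. Then there are $q\in Y^*$ of arbitrarily small norm such that $H+q$ has a minimizer to which all minimizing sequences converge.*

**Lemma 2.6.** *(i) If $p\in\operatorname{int}K^+$ and $I\subset\Omega$ is a compact segment, then there are $r,C>0$ such that $p(y)\ge r\|y\|-C$ for all $y\in G(I)$.*

*(ii) Let $p$ satisfy (1), and let $0\le\delta<r$. If $w\in G(x)$ and $p(w)\le p(w')+\delta\|w'-w\|$ for all $w'\in F(x)$, then $w\in F(x)$.*

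*Proof.* (i) Fix $x\in I$. For small $q\in Y^*$ and $y\in G(x)$, we have $q(y)\ge f_{p+q}(x)-p(y)$. Hence the set
$$\{y/(p(y)-f_p(x)+1):y\in G(x)\}$$
is weakly bounded, and therefore bounded. This gives the estimate on $G(x)$. It extends to $G(I)$ because $G(I)\subset G(x)+RB_Y$ for some $R$.

(ii) Let $w_n+\kappa_n\to w$ with $w_n\in F(x)$ and $\kappa_n\in K$. Taking $w'=w_n$ gives $(r-\delta)\|\kappa_n\|\le o(1)$. Thus $w_n\to w$, and $F(x)$ is closed. □

## 3. A Variational Principle for Moving Sums

In this section we minimize, up to a small perturbation, over a family of sums $A(s)+B(s)$. These sums need not be closed, and the minimizer must belong to the sum itself.

**Definition 3.1.** A topology $\tau$ on $Y$ is *admissible* if it is generated by a family of Lipschitz functions that contains $Y^*$, and the following hold.

(a) Every nonempty bounded set has nonempty relatively $\tau$-open subsets of arbitrarily small diameter.

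(b) If $A,B$ are bounded, closed and convex, and $z\in\operatorname{cl}(A+B)\setminus(A+B)$, then there is $\delta>0$ such that every $\tau$-neighborhood of $z$ contains some $z'\in A+B$ with $\|z'-z\|\ge\delta$.

Closures and diameters always refer to the norm. Since the generating functions are Lipschitz, every point of a $\tau$-open set $W$ has a $\tau$-open neighborhood $U$ with $U+\rho B_Y\subset W$ for some $\rho>0$.

Recall that $Y$ has the *point of continuity property* (PCP) if every nonempty closed bounded set has a point at which its weak and norm topologies agree.

**Lemma 3.2.** *$Y$ has an admissible topology in each of the following cases:*

*(i) $Y$ has the PCP;*

*(ii) $Y$ is a closed subspace of an order continuous Banach lattice $Z$ and contains no copy of $c_0$.*

*Proof.* (i) Take the weak topology. Property (a) follows by applying the PCP to the closure of the given set.

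For (b), let $a_n+b_n\to z$ with $a_n\in A$ and $b_n\in B$. Since $z\notin A+B$, no subsequence of $(a_n)$ converges. We may therefore assume that $\|a_n-a_m\|\ge2\delta>0$ for $n\ne m$. Given finitely many functionals, pass to a further subsequence on which they converge. For large $n\neq m$, the point
$$z'=a_n+b_m=z+(a_n-a_m)+(a_m+b_m-z) \tag{4}$$
has the required properties.

(ii) For $w\in Z_+$, put $\nu_w(u)=\|\,|u|\wedge w\|$. This function is symmetric, subadditive and $1$-Lipschitz. Let $\tau$ be generated by $Y^*$ and the functions $\nu_w(\cdot-y)$, $y\in Y$. It combines the weak topology with the unbounded norm topology of [6]. A basic neighborhood of $z$ requires $\nu_w(z'-z)$ and finitely many $|q_i(z'-z)|$ to be small.

To prove (b), take $a_n,b_n$ as above. The band generated by $\sum2^{-n}|a_n|$ is an order continuous lattice with a weak unit. By [11, Theorem 1.b.14], it embeds continuously as an ideal in $L_1(\mu)$ for a probability measure $\mu$. By Komlós' theorem [10], the Cesàro means of a subsequence of $(a_n)$ converge almost everywhere. Replace $a_n$ and $b_n$ by the corresponding means. They remain in $A$ and $B$, and $a_n+b_n\to z$.

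If $P$ is the band projection, then $|a_n-a_m|\wedge w=|a_n-a_m|\wedge Pw$. This tends to zero almost everywhere as $n,m\to\infty$ and is dominated by $Pw$. Order continuity gives $\nu_w(a_n-a_m)\to0$. The argument of (i), with the points (4), now applies.

Suppose that (a) fails for a bounded set $S$. Then there are $\delta>0$ and points $z_0,z_1,\ldots$ in $S$ whose differences $u_n=z_n-z_{n-1}$ satisfy
$$\|u_n\|\ge\delta,\qquad \Big\|\,|u_n|\wedge\sum_{j<n}|u_j|\Big\|<2^{-n}.$$
Put $v_n=\sum_{j\ne n}|u_n|\wedge|u_j|$, so that $C=\sum\|v_n\|<\infty$. Put also
$$d_n=(u_n^+-v_n)^+-(u_n^--v_n)^+.$$
Then $|u_n-d_n|\le v_n$ and $|d_n|\le(|u_n|-|u_j|)^+$ for $j\ne n$. Hence the $d_n$ are pairwise disjoint, and for every choice of signs
$$\Big\|\sum_{n\le N}\pm u_n\Big\|\le\Big\|\sum_{n\le N}d_n\Big\|+C\le\|z_N-z_0\|+2C.$$
Thus $\sum u_n$ is weakly unconditionally Cauchy. Since $Y$ contains no copy of $c_0$, the series converges by the Bessaga–Pełczyński theorem [2]. This contradicts $\|u_n\|\ge\delta$. □

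**Theorem 3.3.** *Let $T$ be a compact metric space and $\theta:T\to\mathbb R$ be continuous. Let $A,B:T\rightrightarrows Y$ have nonempty closed values and be continuous in the Hausdorff distance. Let $p_0\in Y^*$ satisfy $p_0\ge r\|\cdot\|-C$ on $A(T)\cup B(T)$, where $r>0$, and put*
$$m=\inf_{\sigma\in T}\big\{\theta(\sigma)+\inf p_0(A(\sigma)+B(\sigma))\big\}.$$
*Assume that either*

*(i) $Y$ has an admissible topology and the values of $A$ and $B$ are convex, or*

*(ii) $Y$ has the RNP.*

*Then for every $\varepsilon>0$ there are $s\in T$, $a\in A(s)$, $b\in B(s)$ and functionals $p_\sigma\in p_0+\varepsilon B_{Y^*}$, $\sigma\in T$, such that $p_0(a+b)+\theta(s)\le m+\varepsilon$ and*
$$p_\sigma(a+b)+\theta(s)\le p_\sigma(z')+\theta(\sigma)\qquad\text{for all }\sigma\in T,\ z'\in A(\sigma)+B(\sigma). \tag{5}$$
*In case (ii), $p_\sigma$ can be chosen independent of $\sigma$.*

*Proof.* Put $D(\sigma)=\operatorname{cl}(A(\sigma)+B(\sigma))$ and
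$$H(z)=p_0(z)+\min\{\theta(\sigma):z\in D(\sigma)\},\qquad\min\emptyset=+\infty.$$
The graph of $D$ is closed and $T$ is compact, so the minimum exists and $H$ is lower semicontinuous. Moreover, $\inf H=m$ and $H\ge r\|\cdot\|-C'$ for some $C'$. We call $s$ *active* at $z$ if it realizes this minimum.

*Case (i).* For $t>0$, let
$$E_t=\{z:H(z)\le m+t,\ \ H(z)\le H(z')+t\|z'-z\|\ \ \forall z'\in Y\}.$$
These sets are closed, bounded and increasing in $t$. They are nonempty by Ekeland's principle. Write $E_{<t}=\bigcup_{0<t'<t}E_{t'}$.

*Step 1. If $z\in E_t$, $s$ is active at $z$, $t'>t$ and $\rho>0$, then $z$ has a weak neighborhood $V$ such that $V\cap D(s)\subset E_{t'}+\rho B_Y$.*

Let $H_t(u)=\inf_{z'}\{H(z')+t\|u-z'\|\}$. Then $H_t=\inf_\sigma h_\sigma$, where
$$h_\sigma(u)=\theta(\sigma)+\inf_{z'\in D(\sigma)}\{p_0(z')+t\|u-z'\|\}.$$
Each $h_\sigma$ is convex and continuous, and depends continuously on $\sigma$, uniformly in $u$. By compactness of $T$, the function $H_t$ is a uniform limit of minima of finitely many $h_\sigma$. Hence it is weakly lower semicontinuous. Also, $H_t(z)=H(z)$.

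Choose $\gamma>0$ with $\gamma\le t'-t$ and $2\gamma\le\rho(t'-t)$, and put
$$V=\{u:H_t(u)>H(z)-\gamma,\ \ p_0(u)<p_0(z)+\gamma\}.$$
For $u\in V\cap D(s)$, we have $H(u)<H(z)+\gamma<H_t(u)+2\gamma$. So $u$ minimizes $H+t\|\cdot-u\|$ up to $2\gamma$. Ekeland's principle, with slope $t'-t$, gives $u'$ such that
$$\|u'-u\|\le\rho,\qquad H(u')\le H(u)\le m+t',\qquad H(u')\le H(z')+t'\|z'-u'\|\quad\forall z'.$$
Thus $u'\in E_{t'}$.

*Step 2. Choice of the point.* Let $\tau$ be admissible, $t_0=\varepsilon$ and $U_0=Y$. Suppose that $U_n$ is $\tau$-open and meets $E_{<t_n}$. By (a), there is a $\tau$-open set $W_n\subset U_n$ such that $W_n\cap E_{<t_n}$ is nonempty and has diameter less than $2^{-n}$. Choose $z_n$ in this intersection. Then choose $t_{n+1}<t_n$, $\rho_n\in(0,2^{-n})$ and a $\tau$-open set $U_{n+1}\ni z_n$ such that
$$z_n\in E_{<t_{n+1}},\qquad U_{n+1}+\rho_nB_Y\subset W_n.$$
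For $j\ge n$, we have $z_j\in U_{n+1}\cap E_{t_{n+1}}\subset W_n\cap E_{<t_n}$. Hence $(z_j)$ converges, and its limit $z$ lies in $W_n\cap E_{t_{n+1}}$ for every $n$. In particular, $z\in U_{n+1}$ for every $n$.

Let $s$ be active at $z$. Apply Step 1 with $t=t_{n+1}<t'<t_n$ and $\rho=\rho_n$ to obtain a weak neighborhood $V_n$. Each $u\in V_n\cap U_{n+1}\cap D(s)$ is within $\rho_n$ of a point of $E_{t'}$. That point lies in $W_n$, so $\|u-z\|\le2^{1-n}$. Therefore $z$ has relative $\tau$-neighborhoods in $D(s)$ of arbitrarily small diameter.

*Step 3. Splitting and linearization.* Take $a_j\in A(s)$ and $b_j\in B(s)$ with $a_j+b_j\to z$. Both sequences are bounded, by the growth condition on $p_0$. Apply (b) to their closed convex hulls. In view of Step 2, we get $z=a+b$ with $a\in A(s)$ and $b\in B(s)$.

Since $z\in E_\varepsilon$, we have $p_0(a+b)+\theta(s)\le m+\varepsilon$ and, for every $\sigma$,
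$$\inf_{z'\in D(\sigma)}\ \max_{\|q\|\le\varepsilon}\ (p_0+q)(z'-z)\ge\theta(s)-\theta(\sigma).$$
The set $D(\sigma)$ is convex and $\varepsilon B_{Y^*}$ is convex and weak* compact. The minimax theorem gives (5).

*Case (ii).* Choose $q$ by Theorem 2.5. Let $z$ be the minimizer of $H+q$, let $s$ be active at $z$, and put $p=p_0+q$. For small $q$, the point $z$ lies in a fixed bounded set. Comparison with a fixed $\varepsilon/2$-minimizer of $H$ therefore gives $H(z)\le m+\varepsilon$ once $q$ is small enough.

Let $a_j+b_j\to z$ with $a_j\in A(s)$ and $b_j\in B(s)$. Since $z$ minimizes $p$ on $D(s)$, the sequences $(a_j)$ and $(b_j)$ minimize $p$ on $A(s)$ and $B(s)$. Hence $a_j+b_k$ minimizes $H+q$ as $j,k\to\infty$, and so tends to $z$. Both sequences are therefore Cauchy. Their limits satisfy (5) with $p_\sigma=p$. □

## 4. Relaxed $K$-Monotonicity and the Geometry of $Y$

We first turn one-sided difference quotients, taken with varying functionals, into normal subgradients.

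**Lemma 4.1.** *Let $X$ be Asplund, $y\in F(x)$, $v\in X\setminus\{0\}$ and $r_k\downarrow0$. Let $p_k\in K^+$ converge weak\* to $p$, and suppose that*
$$\beta_k:=\frac{f_{p_k}(x+r_kv)-p_k(y)}{r_k}\to\beta\in\mathbb R.$$
*Assume that all $p_k$ satisfy (1) with a common $r>0$, or that $\mathcal E_F$ has closed values. Then $y\in M_p(x)$, and there is $\xi\in\partial F(x,y)(p)$ with $\langle\xi,v\rangle\ge\beta$.*

*Proof.* The $p_k$ are bounded, so the $f_{p_k}$ have a common Lipschitz constant near $x$. Thus $f_{p_k}(x)\ge p_k(y)-O(r_k)$. It follows that $p(w)\ge p(y)$ for every $w\in F(x)$, that is, $y\in M_p(x)$.

Put $\delta_k=\sqrt{r_k}$ and
$$\psi_k(u)=\inf\{p_k(w)+\delta_k\|w-y\|:w\in G(u)\}.$$
These functions also have a common Lipschitz constant near $x$. Since $\psi_k\ge f_{p_k}$ and $\psi_k(x)\le p_k(y)$, we have $\psi_k(x+r_kv)-\psi_k(x)\ge\beta_kr_k$. By Theorem 2.4, there are $u_k$ and $\xi_k\in\widehat\partial\psi_k(u_k)$ with
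$$\|u_k-x\|=O(r_k),\qquad\langle\xi_k,v\rangle\ge\beta_k-\delta_k .$$
The sequence $(\xi_k)$ is bounded. Choose $\rho_k\in(0,r_k)$ such that
$$\psi_k(u)\ge\psi_k(u_k)+\langle\xi_k,u-u_k\rangle-\delta_k\|u-u_k\|\qquad\text{for }\|u-u_k\|\le\rho_k.$$
On the closed set $\Gamma_k=\{(u,w):\|u-u_k\|\le\rho_k,\ w\in G(u)\}$, the function
$$\Theta_k(u,w)=p_k(w)+\delta_k\|w-y\|-\langle\xi_k,u-u_k\rangle+\delta_k\|u-u_k\|$$
is then bounded below by $\psi_k(u_k)$.

Pick $w_k\in G(u_k)$ with $\Theta_k(u_k,w_k)<\psi_k(u_k)+\delta_k\rho_k/2$. We have $\psi_k(u_k)\le p_k(y)+O(r_k)$ and $p_k(w_k)\ge f_{p_k}(u_k)\ge p_k(y)-O(r_k)$. Hence $\|w_k-y\|=O(\delta_k)$.

Ekeland's principle, with slope $\delta_k$, gives $(\bar u_k,\bar w_k)\in\Gamma_k$ within $\rho_k/2$ of $(u_k,w_k)$ such that
$$\langle\xi_k,u-\bar u_k\rangle-p_k(w-\bar w_k)\le2\delta_k\big(\|u-\bar u_k\|+\|w-\bar w_k\|\big)\qquad\text{on }\Gamma_k.$$
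For large $k$, we have $\bar w_k\in\mathcal E_F(\bar u_k)$, by Lemma 2.6(ii) or by closedness of this set. Therefore
$$(\xi_k,-p_k)\in\widehat N_{2\delta_k}((\bar u_k,\bar w_k);\operatorname{gr}\mathcal E_F),\qquad(\bar u_k,\bar w_k)\to(x,y).$$
Since $X$ is Asplund, a subsequence of $(\xi_k)$ converges weak*. Its limit is the required $\xi$. □

**Theorem 4.2.** *Let $X$ be Asplund, let Conditions A and C hold, and assume one of the following:*

*(i) $K$ is well-based, every $G(x)$ is convex, $Y$ has an admissible topology, and $B_{Y^*}$ is weak\* sequentially compact;*

*(ii) $K$ is well-based and $Y$ has the RNP;*

*(iii) $Y$ is reflexive and the values of $F$ are bounded and convex.*

*If $\partial F$ is invariant relaxed $K$-monotone with constant $\alpha$, then $F$ is scalarly relaxed $K$-preinvex with constant $\alpha$.*

The compactness assumption in (i) holds when $Y$ is Asplund, as in [14], and when $Y$ is separable.

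*Proof.* Fix $x_1,x_2\in\Omega$, and put $v=\eta(x_1,x_2)$ and $x(t)=x_2+tv$. Condition A gives $f_p(x(1))\le f_p(x_1)$, which settles the case $v=0$. Let $v\neq0$. It suffices to prove that
$$g(t)=f_{p_0}(x(t))-\alpha\|v\|^2t^2$$
is convex on $[0,1]$ for every $p_0\in K^+\cap S_{Y^*}$.

In cases (i) and (ii), we may assume that $p_0\in\operatorname{int}K^+$. Indeed, if $p\in K^+$ and $q\in\operatorname{int}K^+$, then
$$f_p(x)+tf_q(x)\le f_{p+tq}(x)\le p(y)+tq(y)\qquad(y\in F(x)),$$
so $f_{p+tq}\to f_p$ pointwise as $t\downarrow0$.

Suppose that the continuous function $g$ is not convex. Then $g(c-h)+g(c+h)<2g(c)$ for some $0\le c-h<c+h\le1$. For $\sigma\in T=[0,h]$, put
$$A(\sigma)=G(x(c-\sigma)),\qquad B(\sigma)=G(x(c+\sigma)),\qquad\theta(\sigma)=\gamma\sigma-2\alpha\|v\|^2\sigma^2,$$
where $\gamma>0$. Let $\mu(\sigma)=\inf p_0(A(\sigma)+B(\sigma))$. For small $\gamma$, the choice of $c$ and $h$ gives $\mu(h)+\theta(h)<\mu(0)$. Fix such a $\gamma$, and choose $\varepsilon\in(0,1)$ with
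$$\varepsilon<\mu(0)-\mu(h)-\theta(h),\qquad 4|\alpha|h\|v\|^2\varepsilon<\gamma. \tag{6}$$
In cases (i) and (ii), require also that $p_0+2\varepsilon B_{Y^*}\subset K^+$.

In these two cases, Lemma 2.6(i) and Theorem 3.3 provide $s$, $a$, $b$ and $p_\sigma$. Inequality (5) with $\sigma=s$, together with Lemma 2.6(ii), shows that
$$a\in F(u_1),\quad b\in F(u_2),\qquad\text{where } u_1=x(c-s),\ u_2=x(c+s).$$
In case (iii), the values of $F$ are weakly compact and those of $\mathcal E_F$ are closed. We obtain the same conclusions by minimizing $\mu+\theta$, taking $a\in M_{p_0}(u_1)$ and $b\in M_{p_0}(u_2)$, and putting $p_\sigma=p_0$.

In all cases $p_0(a+b)+\theta(s)\le\mu(h)+\theta(h)+\varepsilon<\mu(0)$, so $s>0$. Choose $r_k\downarrow0$ with $r_k<s$ such that $p_k:=p_{s-r_k}$ converges weak* to some $p$. This is possible by compactness in case (i), and the sequence is constant in the other cases. We have $p\in K^+$ and $\|p-p_0\|\le\varepsilon$. By (5),
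$$\frac{f_{p_k}(u_1+r_kv)-p_k(a)}{r_k}+\frac{f_{p_k}(u_2-r_kv)-p_k(b)}{r_k}\ge\frac{\theta(s)-\theta(s-r_k)}{r_k}.$$
Each quotient on the left is bounded above, by the epi-Lipschitz property. The right side converges, so both quotients are bounded. Pass to a subsequence along which both converge, and apply Lemma 4.1 twice. We obtain $a\in M_p(u_1)$, $b\in M_p(u_2)$, $\xi_1\in\partial F(u_1,a)(p)$ and $\xi_2\in\partial F(u_2,b)(p)$ with
$$\langle\xi_1-\xi_2,v\rangle\ge\theta'(s)=\gamma-4\alpha s\|v\|^2.$$
On the other hand, (2) gives $\eta(u_2,u_1)=2sv=-\eta(u_1,u_2)$. Monotonicity in the direction $p/\|p\|$ yields
$$\langle\xi_1-\xi_2,v\rangle\le-4\alpha s\|p\|\,\|v\|^2.$$
Hence $\gamma\le4\alpha s\|v\|^2(1-\|p\|)\le4|\alpha|h\|v\|^2\varepsilon$, contrary to (6). □

For convex values, we also recover relaxed invexity with the full constant $\alpha$.

**Corollary 4.3.** *Let $X$ be Asplund, let Conditions A and C hold, and assume one of (i)–(iii) of Theorem 4.2. Suppose that every $G(x)$ is convex and that $\eta$ is continuous in its second argument. For each $\alpha\in\mathbb R$, the following are equivalent:*

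*(a) $\partial F$ is invariant relaxed $K$-monotone with constant $\alpha$;*

*(b) $F$ is scalarly relaxed $K$-preinvex with constant $\alpha$;*

*(c) for all $p\in K^+\cap S_{Y^*}$, $x_1,x_2\in\Omega$, $y\in M_p(x_2)$ and $\xi\in\partial F(x_2,y)(p)$,*
$$\langle\xi,\eta(x_1,x_2)\rangle\le f_p(x_1)-f_p(x_2)-\alpha\|\eta(x_1,x_2)\|^2.$$

*If $\operatorname{int}K\ne\emptyset$ and $\mathcal E_F$ has closed values, these conditions imply that $F$ is relaxed $K$-preinvex.*

*Proof.* Theorem 4.2 gives (a)⇒(b), and adding two inequalities gives (c)⇒(a). The last assertion follows from Remark 2.3.

Assume (b). Let $(\xi_k,-p_k)\in\widehat N_{\varepsilon_k}((u_k,w_k);\operatorname{gr}\mathcal E_F)$ be a sequence defining $\xi\in\partial F(x_2,y)(p)$. Fix $u\in\Omega$ and $w\in F(u)$, and put $v_k=\eta(u,u_k)$. By (3) and separation,
$$\operatorname{dist}\big(w_k+\lambda(w-w_k),\,G(u_k+\lambda v_k)\big)\le|\alpha|\lambda\|v_k\|^2\qquad(0<\lambda\le1).$$
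Thus $(u_k,w_k)+\lambda(v_k,w-w_k+e_\lambda)\in\operatorname{gr}\mathcal E_F$ for some $e_\lambda$ with $\|e_\lambda\|\le|\alpha|\|v_k\|^2+\lambda$. Letting $\lambda\downarrow0$ in the definition of an $\varepsilon_k$-normal, we get
$$\langle\xi_k,v_k\rangle\le p_k(w-w_k)+C\|v_k\|^2+O(\varepsilon_k),\qquad C=|\alpha|\sup_k\|p_k\|.$$
Let $k\to\infty$ and take the infimum over $w$. This gives
$$\langle\xi,\eta(u,x_2)\rangle\le f_p(u)-f_p(x_2)+C\|\eta(u,x_2)\|^2.$$
Now put $u=x_2+\lambda\eta(x_1,x_2)$, use (2) and (3), divide by $\lambda$, and let $\lambda\downarrow0$. We obtain (c). □

The next example shows that attainment cannot be omitted from Theorems 3.5 and 3.6 of [14] taken together, even if all their other hypotheses are kept.

**Example 4.4.** Let $X=\Omega=\mathbb R$, $\eta(x,u)=x-u$ and $Y=c_0\times\mathbb R$. Put $\ell=(2^{-i})_{i\ge1}\in\ell_1$ and $|u|_*=\|u\|_\infty+\sum2^{-i}|u_i|$. Define
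$$K=\{(u,\rho):\rho\ge|u|_*\},\qquad F(x)=\{(b,\ell(b)\tanh x):b\in B_{c_0}\}.$$
The space $Y$ is Asplund, and $K$ is well-based with nonempty interior. The map $F$ is Lipschitz, with closed graph and bounded convex values.

Let $\bar u$ be the coordinatewise truncation of $u$ to $[-1,1]$. For $b\in B_{c_0}$, we have $|u_i-b_i|=|u_i-\bar u_i|+|\bar u_i-b_i|$. Hence $\ell(b)\tanh x+|u-b|_*$ is smallest at $b=\bar u$, and
$$\mathcal E_F(x)=\{(u,\rho):\rho\ge\ell(\bar u)\tanh x+|u-\bar u|_*\}$$
is closed and convex.

Every nonzero $p\in K^+$ is a positive multiple of some $(q,1)$. The set $M_p(x)$ is nonempty exactly when $q+(\tanh x)\ell$ has finite support. For each $x$, this holds on a dense subset of $K^+$. For each $p$, it holds for at most one $x$. So $\partial F$ is invariant relaxed $K$-monotone with every constant. However, $f_{(0,1)}(x)=-|\tanh x|$ has a concave corner at $0$, so $F$ is not relaxed $K$-preinvex with any constant.

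We say that the *monotonicity criterion* holds for a class of maps into $(Y,K)$ if the implication in Theorem 4.2 holds for all maps of that class, for every $\alpha$ and every Asplund space $X$, under the standing assumptions and Conditions A and C.

**Theorem 4.5.** *(i) The criterion holds for maps with bounded convex values, for every closed convex pointed cone $K$, if and only if $Y$ is reflexive.*

*(ii) Let $K$ be well-based. The criterion holds for all maps if and only if $Y$ has the RNP.*

*(iii) Let $K$ be well-based and $B_{Y^*}$ be weak\* sequentially compact. The criterion holds for convex-valued maps if $Y$ has the PCP. If $Y$ is a Banach lattice, or a closed subspace of an order continuous one, it holds for convex-valued maps if and only if $Y$ contains no copy of $c_0$.*

*In each case of failure, there is a Lipschitz counterexample on an interval, with bounded values and $\eta(x,u)=x-u$, that is not scalarly relaxed $K$-preinvex with any constant.*

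*Proof.* A Banach lattice without a copy of $c_0$ is order continuous [11, Theorem 1.c.4]. The positive assertions therefore follow from Theorem 4.2 and Lemma 3.2.

For the negative assertions in (i) and (ii), it suffices to find a nonempty closed bounded set $C$, convex in case (i), on which no nonzero element of $K^+$ attains its infimum. Indeed, choose $p\in K^+\cap S_{Y^*}$ and $e\in Y$ with $p(e)>0$, and put $F(t)=C-|t|e$. Then monotonicity holds vacuously, while $f_p$ has a concave corner.

(i) Let $Y$ be nonreflexive. It contains a bounded basic sequence $(a_n)_{n\ge1}$ with $\varphi(a_n)=1$ for some $\varphi\in Y^*$ [17]. Extend the coordinate functionals to a bounded sequence $(a_n^*)$ in $Y^*$. The set
$$Q=\{q\in Y^*:\|q\|\le\|\varphi\|/2,\ \ |q(a_n)|\le4^{-n}\ \forall n\}$$
is symmetric, convex and weak* compact. It contains a nonzero multiple of each $a_n^*$ and of each nonzero functional vanishing on all $a_n$, so it separates points. Hence
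$$K=\{y:(\varphi+q)(y)\ge0\ \ \forall q\in Q\}$$
is pointed, and $K^+=\mathbb R_+(\varphi+Q)$.

Put $c_n=(1+2^{-n})a_n$ and $C=\overline{\operatorname{co}}\{c_n\}$. The functional $\varphi-\sum(2^n+1)^{-1}a_n^*$ equals $1$ at every $c_n$. Thus each point of $C$ has the form $\sum\lambda_nc_n$ with $\lambda_n\ge0$ and $\sum\lambda_n=1$. For $q\in Q$, the numbers $(\varphi+q)(c_n)$ exceed $1$ and tend to $1$. So $\varphi+q$ does not attain its infimum on $C$.

(ii) If $Y$ fails the RNP, then by Huff and Morris [8] it contains a nonempty closed bounded set on which no nonzero functional attains its infimum.

(iii) Let $J:c_0\to Y$ be an isomorphic embedding. Partition $\mathbb N$ into infinite sets $N_1,N_2,\ldots$, and define $S:c_0\to c_0$ by
$$(Sb)_j=\sum_{i\in N_j}2^{-i-1}b_i .$$
Then $S$ is compact and $\|S\|\le1/2$. Since $(S^*q)_i=2^{-i-1}q_j$ for $i\in N_j$, the sequence $S^*q$ has infinite support whenever $q\ne0$. Put
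$$F(t)=J(I+tS)B_{c_0},\qquad t\in(-1,1).$$
This map is Lipschitz and has closed bounded convex values. For $p\in K^+$ and $q=J^*p$, we have
$$f_p(t)=-\|q+tS^*q\|_1,$$
and the infimum is attained exactly when $q+tS^*q$ has finite support. If $q\ne0$, this happens for at most one $t$.

Suppose that $q=0$. Let $(\xi_k,-p_k)\in\widehat N_{\varepsilon_k}((t_k,y_k);\operatorname{gr}\mathcal E_F)$ be a sequence defining some $\xi\in\partial F(t,y)(p)$. Write $y_k=J(I+t_kS)b_k+\kappa_k$ with $b_k\in B_{c_0}$ and $\kappa_k\in K$. The points $(t',y_k+(t'-t_k)JSb_k)$ lie in $\operatorname{gr}\mathcal E_F$ for $|t'|<1$, so
$$|\xi_k-p_k(JSb_k)|\le\varepsilon_k(1+\|J\|).$$
Compactness of $S$ gives $\|S^*J^*p_k\|\to0$, and hence $\xi=0$. Thus $\partial F$ is invariant relaxed $K$-monotone with constant $0$.

Finally, $J^*$ is an open map. So there is $p\in\operatorname{int}K^+$ for which $q=J^*p$ is nonzero and finitely supported. Near $t=0$, the function $f_p$ is the sum of an affine function and
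$$-|t|\sum_{i\notin\operatorname{supp}q}|(S^*q)_i|.$$
The last sum is positive, so (3) fails for every constant. □

## 5. Conclusions

For locally epi-Lipschitz maps under Conditions A and C, the geometry of the range space decides whether the attainment hypothesis of [14] can be weakened to finiteness of the marginal functions. With a well-based cone, the exact condition is the Radon–Nikodým property for general closed values. For convex values in a Banach lattice with weak* sequentially compact dual ball, it is the absence of $c_0$. Thus in $L_1[0,1]$, with its natural order, the criterion holds for convex-valued maps and fails for general ones.

For convex values outside the lattice setting, we have a sufficient condition (an admissible topology together with weak* sequential compactness of the dual ball) and a necessary one (the absence of $c_0$). We do not obtain a characterization there.
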